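# A DIRECT PROOF OF THE ASYMPTOTIC EFFICIENCY OF INVERSE ESTIMATORS

Claude

*Autonomous unpublished manuscript*

We give a short proof of the theorem of van Rooij, Ruymgaart and van Zwet on efficient estimation of linear functionals of an indirectly observed density. The assumptions are theirs: a strictly positive Hermitian operator with bounded kernels and spectral level sets of finite measure, a suitably smooth functional, a positive sampling density, negligible bias, and the denseness condition on which their proof relies. No abstract convolution theorem is invoked, and neither local asymptotic normality nor contiguity is used. An example shows that the denseness condition cannot simply be omitted.

*Key words and phrases:* indirect density estimation, convolution theorem, asymptotic efficiency, Vitali's theorem.

## 1. Introduction

Suppose that a density $\theta$ is accessible only through a sample from its image $K\theta$ under a known integral operator. A linear functional of $\theta$ may then be estimated by inserting an estimator of $\theta$ based on a regularized inverse of $K$. The main result of van Rooij, Ruymgaart and van Zwet [8, Theorem 4.1] gives conditions under which this procedure is efficient in the sense of the convolution theorem of Hájek [4] and Le Cam. Its proof determines the tangent space of the model, differentiates the functional, and applies an abstract convolution theorem of van der Vaart [11].

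Later work deals with indirect regression [7], with deconvolution [9], and with general indirect models [10], where the bound is again deduced from an abstract convolution theorem. The shortest proofs of such theorems that we know are Bickel's proof by characteristic functions (see [1], [2], [6, Theorem 7.1]) and the proof of Janssen and Ostrovski [5] by Basu's theorem. Both start from an asymptotic expansion of the log-likelihood ratio, extract a subsequence along which estimator and score converge jointly, and transfer the limit to local alternatives by contiguity. For a model like the present one it is customary to add a passage to the limit through finite dimensional submodels.

Our purpose is to prove the theorem of [8] without any of these steps. The model is convex, and along a segment in it the likelihood ratio is exactly

$$\Lambda_n(g):=\prod_{k=1}^n\Big(1+\frac{g(X_k)}{\sqrt n}\Big), \tag{1.1}$$

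a polynomial in the direction $g$. Regularity of an estimator thus says that certain polynomials converge on a convex set. By Vitali's theorem they converge for complex $g$ as well, and a single substitution then yields the characteristic function of the convolution factor.

Several of the ideas are borrowed. Continuing a characteristic function to an imaginary value of the local parameter is Bickel's device; here it is applied to the polynomials themselves rather than to a joint limit law. The segments occur in [8, Lemma 4.1]. That a convex cone of directions suffices for a convolution theorem is known from van der Vaart [11], [12, Theorem 25.20]. The products (1.1) are familiar from the theory of symmetric statistics; see Dynkin and Mandelbaum [3].

In Section 2 the estimator is written as a sample mean, and in Section 3 its limit law is read off, also under local alternatives. The theorem is stated and proved in Section 4. Section 5, which is not needed for that proof, concerns the denseness condition. This condition is assumed in [8, Lemma 4.1] and verified in the application in [8, Section 5], but it is not repeated in the wording of [8, Theorem 4.1]. We show that the theorem would be false if it were simply dropped, and that our argument also works when only the conclusion of that lemma is assumed.

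It remains to fix the model, which is that of [8, Section 4]. Let $\mu$ be a $\sigma$-finite measure on $\mathbb E$ and let $\Theta$ be the set of all probability densities in $L^2(\mu)$. The operator $K$ on $L^2(\mu)$ is bounded and strictly positive Hermitian, has a real kernel, and maps $\Theta$ into itself. We observe independent copies $X_1,\dots,X_n$ of a random element $X$ with density

$$p=K\theta,\qquad \theta\in\Theta. \tag{1.2}$$

The law of $X$ is denoted by $P$. The symbol $\mathbf E$ always refers to sampling from $p$, and $\mathbf Eg$ is short for $\mathbf Eg(X)$. Function spaces are complexified when necessary, and inner products are linear in the first argument.

## 2. The estimators as sample means

By the spectral theorem we can write $K=U^{-1}M_\rho U$. Here $U:L^2(\mu)\to L^2(\Sigma)$ is unitary, $\Sigma$ is a $\sigma$-finite measure on a space $\mathbb S$, and $M_\rho$ is multiplication by a bounded function $\rho>0$. The standing assumptions of [8] take the following form.

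**Assumption A.** Both $K$ and $U$ act on $L^1(\mu)\cap L^2(\mu)$ by integration against bounded kernels. In particular $|U(s,x)|\le M<\infty$.

**Assumption B.** For each $\alpha>0$ the set $\{\rho\ge\alpha\}$ has finite $\Sigma$-measure.

Put $\chi:=Up$ and $\hat\chi(s):=n^{-1}\sum_{k=1}^nU(s,X_k)$. For $\alpha>0$ the spectral cut-off estimator and its nonrandom counterpart are

$$\hat\theta_\alpha:=U^{-1}\big(\mathbf 1_{\{\rho\ge\alpha\}}\hat\chi/\rho\big),\qquad \theta_\alpha:=U^{-1}\big(\mathbf 1_{\{\rho\ge\alpha\}}U\theta\big). \tag{2.1}$$

The two assumptions ensure that $\hat\theta_\alpha$ is well defined. The functional to be estimated is

$$T(K\eta):=\langle\eta,f\rangle,\quad\eta\in\Theta,\qquad\text{where } f=U^{-1}(\rho\varphi)\text{ is real and }\varphi\in L^1(\Sigma)\cap L^2(\Sigma). \tag{2.2}$$

In [8] the asymptotic variance of $\langle\hat\theta_\alpha,f\rangle$ is expressed as

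$$\Delta^2(f):=\iint\overline{\varphi(s)}\;\mathbf E\Big[\{U(s,X)-\chi(s)\}\overline{\{U(t,X)-\chi(t)\}}\Big]\,\varphi(t)\,d\Sigma(s)\,d\Sigma(t). \tag{2.3}$$

All these quantities can be described by means of the functions

$$f_\alpha(x):=\int_{\{\rho\ge\alpha\}}U(s,x)\,\overline{\varphi(s)}\,d\Sigma(s),\qquad\alpha\ge0.$$

Since $\varphi$ is integrable and $\rho>0$, we have

$$|f_\alpha|\le M\int|\varphi|\,d\Sigma,\qquad \sup|f_\alpha-f_0|\le M\int_{\{\rho<\alpha\}}|\varphi|\,d\Sigma\longrightarrow0\quad\text{as }\alpha\downarrow0. \tag{2.4}$$

Let us write $\psi:=f_0-\mathbf Ef_0$ and $\sigma^2:=\mathbf E|\psi|^2$.

**Lemma 2.1.** *Under Assumptions A and B the $f_\alpha$ are real, $f_0=U^{-1}\varphi$, and for $\alpha>0$ and $q\in K\Theta$*

$$\langle\hat\theta_\alpha,f\rangle=\frac1n\sum_{k=1}^nf_\alpha(X_k),\qquad\langle\theta_\alpha,f\rangle=\mathbf Ef_\alpha,\qquad T(q)=\int f_0\,q\,d\mu. \tag{2.5}$$

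*Moreover,*

$$\Delta^2(f)=\sigma^2=\big\|\sqrt p\,U^{-1}\varphi-\langle\sqrt p\,U^{-1}\varphi,\sqrt p\rangle\sqrt p\,\big\|^2. \tag{2.6}$$

P r o o f. For $h\in L^1(\mu)\cap L^2(\mu)$ Fubini's theorem gives

$$\int f_\alpha h\,d\mu=\langle Uh,\mathbf 1_{\{\rho\ge\alpha\}}\varphi\rangle. \tag{2.7}$$

Hence $\overline{f_\alpha}=U^{-1}(\mathbf 1_{\{\rho\ge\alpha\}}\varphi)=\mathbf 1_{[\alpha,\infty)}(K)\,K^{-1}f$. This function is real, because $K$ commutes with complex conjugation, and therefore so do its inverse and its spectral projections.

The first identity in (2.5) follows from $\langle\hat\theta_\alpha,f\rangle=\langle U\hat\theta_\alpha,\rho\varphi\rangle=\int_{\{\rho\ge\alpha\}}\hat\chi\,\overline\varphi\,d\Sigma$. For $h=K\eta$, $\eta\in\Theta$, the right side of (2.7) equals $\langle\mathbf 1_{\{\rho\ge\alpha\}}U\eta,Uf\rangle$. Taking $\eta=\theta$ gives the second identity, and taking $\alpha=0$ the third.

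Finally, by Fubini's theorem (2.3) equals $\mathbf E|f_0-\mathbf Ef_0|^2$, and the function inside the norm in (2.6) is $\sqrt p\,\psi$. ∎

## 3. Weak convergence under local alternatives

The regularization parameter $\alpha(n)>0$ is subject to the conditions of [8, Theorem 3.1 and (3.13)]:

$$\alpha(n)\to0,\qquad\sqrt n\,\langle\theta_{\alpha(n)}-\theta,f\rangle\to0\qquad\text{as }n\to\infty. \tag{3.1}$$

**Theorem 3.1.** *Suppose that Assumptions A and B and (3.1) hold. Let $p_n\in K\Theta$ satisfy $\int|p_n-p|\,d\mu=O(n^{-1/2})$. If the sample of size $n$ is drawn from $p_n$, then*

$$\sqrt n\,\big\{\langle\hat\theta_{\alpha(n)},f\rangle-T(p_n)\big\}\xrightarrow{d}\mathcal N(0,\sigma^2). \tag{3.2}$$

P r o o f. By (2.5), with $\alpha=\alpha(n)$, the left side equals

$$\frac1{\sqrt n}\sum_{k=1}^n\Big\{f_\alpha(X_k)-\int f_\alpha p_n\,d\mu\Big\}+\sqrt n\,\langle\theta_\alpha-\theta,f\rangle+\sqrt n\int(f_\alpha-f_0)(p_n-p)\,d\mu.$$

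The last two terms tend to zero by (3.1) and (2.4). The variables in braces are i.i.d., centered and uniformly bounded, and their variance tends to $\sigma^2$ by (2.4). Lindeberg's central limit theorem, or Chebyshev's inequality if $\sigma=0$, completes the proof. ∎

## 4. The convolution theorem and efficiency

From now on let $p>0$ on $\mathbb E$. A curve $t\mapsto p_t$ of densities with $p_0=p$ is *smooth*, with *score* $g$, if

$$t^{-1}(\sqrt{p_t}-\sqrt p)\to\tfrac12g\sqrt p\quad\text{in }L^2(\mu)\text{ as }t\downarrow0.$$

A sequence of real estimators $T_n$ is *regular*, with limit law $L$, if for every smooth curve in $K\Theta$

$$\sqrt n\,\{T_n-T(p_{1/\sqrt n})\}\xrightarrow{d}L\quad\text{under sampling from }p_{1/\sqrt n}. \tag{4.1}$$

We shall use (4.1) only for the *segments*

$$p_t=p\,(1+tg),\quad0\le t\le1,\qquad g\in\mathcal C:=\Big\{\frac{K\eta}p-1:\ \eta\in\Theta\Big\}\cap L^2(P). \tag{4.2}$$

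Because $\Theta$ is convex, they lie in $K\Theta$, and $\mathcal C$ is a convex set containing $0$. They are smooth by dominated convergence, since $t^{-1}(\sqrt{1+tg}-1)=g/(1+\sqrt{1+tg})$. The denseness condition of [8] reads as follows.

**Assumption C.** The linear span $\mathcal G$ of those functions $K\eta/\sqrt p$, $\eta\in\Theta$, that belong to $L^2(\mu)$ is dense in $L^2(\mu)$.

Let $\mathbb H$ be the complex Hilbert space of all $g\in L^2(P)$ with $\mathbf Eg=0$, with inner product $(g,h):=\mathbf Eg\bar h$. It contains $\mathcal C$ and $\psi$. By independence the products (1.1) satisfy

$$\mathbf E\,\Lambda_n(g)\overline{\Lambda_n(h)}=\Big(1+\frac{(g,h)}n\Big)^n,\qquad g,h\in\mathbb H. \tag{4.3}$$

We need Vitali's theorem in the following form: if a locally uniformly bounded sequence of entire functions converges on $[0,1]$ to an entire function, then it converges to that function on all of $\mathbb C$.

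**Lemma 4.1.** *Let $Y_n$ be complex statistics with $|Y_n|\le1$, let $a,b\in\mathbb C$, and put*

$$F_n(g):=\mathbf E\,Y_n\Lambda_n(g),\qquad F(g):=a\,e^{b\,(g,\psi)},\qquad g\in\mathbb H.$$

*Suppose that $F_n\to F$ pointwise on a convex set $C\subset\mathbb H$ containing $0$. Then $F_n(g_n)\to F(g)$ whenever $g_n\to g$ in $\mathbb H$ and $g$ lies in the closed complex linear span of $C$.*

P r o o f. Let $A:=\{g\in\mathbb H:F_n(g)\to F(g)\}$. By (4.3) we have $|F_n(g)|^2\le e^{(g,g)}$, so the polynomials $z\mapsto F_n(g+z(h-g))$ are locally uniformly bounded. Vitali's theorem shows that *if $A$ contains the segment from $g$ to $h$, then it contains $g+z(h-g)$ for all $z\in\mathbb C$.*

Since $0\in C$, each element of the real span of $C$ is a combination of points of $C$ with real coefficients adding up to $1$. Collecting the positive and the negative coefficients, we can write it as $(1+t)h-tg$ with $g,h\in C$ and $t\ge0$. Hence $A$ contains the real span. For $g,h$ in the real span, the segment from $g$ to $g+h$ now gives $g+ih\in A$. Hence $A$ contains the complex span.

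Finally, let $g_n\to g$. For every $h\in\mathbb H$ it follows from (4.3) that

$$|F_n(g_n)-F_n(h)|^2\le\mathbf E|\Lambda_n(g_n)-\Lambda_n(h)|^2\longrightarrow e^{(g,g)}-2\operatorname{Re}e^{(g,h)}+e^{(h,h)}=:\delta^2(h). \tag{4.4}$$

For $h\in A$ we obtain $\limsup|F_n(g_n)-F(g)|\le\delta(h)+|F(h)-F(g)|$. This bound tends to zero as $h\to g$ within the complex span of $C$. ∎

**Theorem 4.1** (van Rooij, Ruymgaart and van Zwet [8]). *In model (1.2) suppose that $p>0$ and that Assumptions A, B and C hold. If $T_n$ is a regular sequence of estimators of the functional (2.2), or merely satisfies (4.1) along the segments (4.2), then*

$$L=\mathcal D*\mathcal N(0,\sigma^2) \tag{4.5}$$

*for some probability distribution $\mathcal D$ on $\mathbb R$, with $\sigma^2$ given by (2.6). If also (3.1) holds, the estimators $\langle\hat\theta_{\alpha(n)},f\rangle$ are regular with limit law $\mathcal N(0,\Delta^2(f))=\mathcal N(0,\sigma^2)$, and are therefore asymptotically efficient.*

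P r o o f. Fix $u\in\mathbb R$, put $Z_n:=\sqrt n\,\{T_n-T(p)\}$, and let $\tilde L$ be the characteristic function of $L$. On the segment with direction $g\in\mathcal C$, the likelihood ratio of the sample at $t=1/\sqrt n$ is $\Lambda_n(g)$, and $T(p_t)-T(p)=t\,(g,\psi)$ by (2.5). Thus (4.1) gives

$$F_n(g):=\mathbf E\,e^{iuZ_n}\Lambda_n(g)\longrightarrow\tilde L(u)\,e^{iu(g,\psi)}=:F(g),\qquad g\in\mathcal C. \tag{4.6}$$

By Assumption C, $f_0\sqrt p$ is a limit in $L^2(\mu)$ of elements of $\mathcal G$. Dividing by $\sqrt p$ and subtracting expectations, we see that $\psi$ lies in the closed span of $\mathcal C$ in $\mathbb H$.

Now choose, for $n$ large,

$$c_n:=\mathbf E\,e^{-iu\psi/\sqrt n}=1-\frac{u^2\sigma^2}{2n}+o\Big(\frac1n\Big),\qquad g_n:=\sqrt n\,\Big(\frac{e^{-iu\psi/\sqrt n}}{c_n}-1\Big)\in\mathbb H.$$

As $\psi$ is bounded, $g_n\to-iu\psi$ uniformly. With $S_n:=n^{-1/2}\sum_{k=1}^n\psi(X_k)$ we have the identity $c_n^n\Lambda_n(g_n)=e^{-iuS_n}$. Lemma 4.1 therefore yields

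$$\mathbf E\,e^{iu(Z_n-S_n)}=c_n^nF_n(g_n)\longrightarrow e^{-u^2\sigma^2/2}F(-iu\psi)=\tilde L(u)\,e^{u^2\sigma^2/2}. \tag{4.7}$$

The right side is a pointwise limit of characteristic functions and is continuous in $u$. By Lévy's continuity theorem it is the characteristic function of a distribution $\mathcal D$, and this is (4.5).

Every smooth curve satisfies $\int|p_t-p|\,d\mu\le2\|\sqrt{p_t}-\sqrt p\|=O(t)$. The last assertion thus follows from Theorem 3.1 and (2.6). ∎

## 5. Example and complement: the denseness condition

**A. The condition cannot be omitted.** On $L^2(\mathbb R)$ let $K$ be convolution with the triangular density $(1-|x|)^+$, and let $U$ be the Fourier transform. Then

$$\rho(s)=\Big(\frac{\sin(s/2)}{s/2}\Big)^2,$$

which is positive once its countably many zeros are deleted from $\mathbb S=\mathbb R$. So $K$ is strictly positive Hermitian, and Assumptions A and B hold. Let $\theta$ be the standard normal density, so that $p>0$.

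Put $h(x):=\cos2\pi x$. Since the characteristic function of the triangular density vanishes at $2\pi$, we have $\int hq\,dx=0$ for every $q\in K\Theta$. Take $f_0(x):=e^{-x^2}h(x)$. Then $\varphi:=Uf_0$ and $f:=Kf_0$ satisfy (2.2), and $c:=\mathbf Ef_0h/\mathbf Eh^2>0$. The estimators

$$T_n:=\frac1n\sum_{k=1}^n(f_0-ch)(X_k)$$

have bounded summands and are unbiased for $T$ throughout $K\Theta$. As in the proof of Theorem 3.1, the central limit theorem shows that they are regular with limit law $\mathcal N(0,\sigma^2-c^2\mathbf Eh^2)$. This law is not of the form (4.5).

**B. A full tangent space suffices.** In [8] Assumption C serves to show that the tangent space at $\sqrt p$ is $[\sqrt p]^\perp$. Equivalently, the set $\mathcal C'\subset\mathbb H$ of scores of smooth curves in $K\Theta$ has dense span in $\mathbb H$. One may prefer to regard this property as the hypothesis of the theorem. Standard facts about the Hellinger distance reduce that version to the same argument.

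**Theorem 5.1.** *For estimators satisfying (4.1) along all smooth curves in $K\Theta$, Theorem 4.1 remains true when Assumption C is replaced by the condition that $\mathcal C'$ has dense span in $\mathbb H$.*

P r o o f. Clearly $0\in\mathcal C'$. It suffices to show that $\mathcal C'$ is convex and that (4.6) holds on $\mathcal C'$, for then Lemma 4.1 gives (4.7) as before.

Let $p_t$ be a curve in $K\Theta$ with score $g$. Let $g_t$ be $g\mathbf 1_{\{2t|g|\le1\}}$ minus its expectation, so that $|tg_t|\le1$ and $g_t\to g$ in $\mathbb H$. The densities $q_t:=p(1+tg_t)$, which need not belong to $K\Theta$, also have score $g$, because $g_t/(1+\sqrt{1+tg_t})\to g/2$ in $L^2(P)$. Hence

$$\|\sqrt{p_t}-\sqrt{q_t}\|=o(t). \tag{5.1}$$

Let $p'_t,g',q'_t$ be a second such triple and let $0\le\lambda\le1$. The triangle inequality in $\mathbb R^2$, applied pointwise, gives

$$\Big\|\sqrt{\lambda p_t+(1-\lambda)p'_t}-\sqrt{\lambda q_t+(1-\lambda)q'_t}\Big\|^2\le\lambda\big\|\sqrt{p_t}-\sqrt{q_t}\big\|^2+(1-\lambda)\big\|\sqrt{p'_t}-\sqrt{q'_t}\big\|^2=o(t^2).$$

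The second mixture has score $\lambda g+(1-\lambda)g'$, by the argument used for $q_t$. Therefore so does the first, and $\mathcal C'$ is convex.

Next take $t=1/\sqrt n$. By (5.1), $\big(\int\sqrt{p_tq_t}\,d\mu\big)^n=(1-o(1/n))^n\to1$. Hence the Hellinger distance between the $n$-fold products of $p_t$ and $q_t$ tends to zero, and with it their $L^1$ distance. Since $f_0$ is bounded, we also have

$$\frac{T(p_t)-T(p)}t=\int f_0\,\frac{\sqrt{p_t}-\sqrt p}t\,(\sqrt{p_t}+\sqrt p)\,d\mu\longrightarrow(g,\psi).$$

As $F_n(g_t)$ is the expectation of $e^{iuZ_n}$ under sampling from $q_t$, it follows from (4.1) that $F_n(g_t)\to F(g)$. By (4.4) with $h=g$ we conclude that $F_n(g)\to F(g)$. ∎
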